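# Regression in arbitrary design and tight wavelet frames

Claude

*Autonomous unpublished manuscript*

We consider regression on $n$ arbitrary points of $\mathbb R^d$. Given $1\le p\le\infty$ and $s>d/p$, we prove that there are smooth, compactly supported wavelets which form an exactly tight frame for the empirical measure of the design, and whose coefficients describe the restriction of the Besov spaces $B^s_{p,q}$ to the design by a weighted $\ell_p$ norm. The description loses at most a factor $C\log^4(3n/\delta)$, where $\delta\le1$ is a lower bound for the distance between distinct design points. No density, doubling or Muckenhoupt condition is needed. It follows that a linear interpolation operator of this norm exists in every Sobolev space $W^{k,p}$ with $k>d/p$, including $p\le d$. On the line, for each integer $m\ge1$, one explicit frame serves all the spaces with $m-1+1/p<s<m$, with constants independent of the design.

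Under standard Gaussian noise, and for every design, separated or not, soft thresholding then comes within a factor $C\log^5 n$ of the minimax risk given the design. This holds on Besov balls with given $(s,p)$ and radius between $1/n$ and $n$, for all weighted $\mathbb L_r$ losses at once.

*Keywords:* Besov spaces; irregular design; nonparametric regression; tight frames; wavelet thresholding; Whitney extension

## 1. Introduction

This paper deals with the estimation of a function from noisy values at scattered points. We ask whether wavelet thresholding can be carried out when nothing is assumed about these points. On a regular grid the method rests on three facts (Donoho 1995; Donoho *et al.* 1995): the transform preserves the empirical $\mathbb L_2$ norm, the atoms are localized, and smoothness can be read from the size of the coefficients.

On an irregular design it is hard to keep all three. Methods which bring the data back to a grid (Hall and Turlach 1997; Cai and Brown 1998) give up the first. Piecewise polynomial wavelets can be made orthonormal for any measure (Kohler 2003; Rahm *et al.* 2021), but they are discontinuous, so small coefficients do not imply smoothness. Smooth design-adapted wavelets were obtained by lifting in Delouille *et al.* (2004), at the expense of orthogonality. Regular bases or frames are available for doubling measures: see Auscher and Hytönen (2013), Coulhon *et al.* (2012) under heat kernel assumptions, and the preprint *Smooth Alpert frames for doubling measures* (2026).

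Our starting point is the work of Kerkyacharian and Picard (2004). They proposed to fit the atoms to the design, by composing ordinary wavelets with its distribution function $G$. Under a Muckenhoupt condition, they showed that these warped atoms are statistically as good as the usual ones. Their construction is one-dimensional and, as they point out, it measures the regularity of $f\circ G^{-1}$ instead of that of $f$.

Our main result, Theorem 1, is that good atoms exist for every design, in every dimension, and for the regularity of $f$ itself. Tightness is exact, and the other two facts hold up to powers of $\log(3n/\delta)$, where $\delta$ is the separation of the design. On the line, and in a restricted range of smoothness, Theorem 2 removes the logarithms.

Theorem 3 deduces that thresholding is near-minimax for every design. Earlier rates for degenerate designs were obtained on the line under conditions on the density (Gaïffas 2009; Antoniadis *et al.* 2014; Schmidt-Hieber and Zamolodtchikov 2024), or for Hölder smoothness at most one (Zamolodtchikov 2026).

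Any frame of this kind gives a linear solution of Whitney's interpolation problem, which explains part of the difficulty. Linear solutions with norm independent of the points are known for $C^k$ and Hölder spaces (Fefferman 2005; 2009), and for Sobolev spaces with $p>d$ (Fefferman *et al.* 2014). Our bound is weaker in those cases, but it covers every $p$. When $d\ge2$, $p\le d$ and $p\ne2$, we know of no earlier polylogarithmic bound for general point sets.

The proof has three steps.

1. We unfold the design on a tree, by means of smooth partitions of unity. This is a smooth version of averaging over dyadic grids, an idea found in Garnett and Jones (1982) and in Auscher and Hytönen (2013).
2. On the tree, we construct a localized orthonormal basis for each weighted Hilbert norm. We combine the construction of Alpert (1993) with the deflation of repeated eigenvalues, familiar from Cuppen (1981).
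3. We average these bases over a family of weights chosen by a fixed point argument. This is a change of density in the spirit of Lewis (1978) and Rubio de Francia (1984). The closest precedent we know is the averaging of electrical flows in Goranci *et al.* (2024).

Section 2 introduces the spaces and the properties required of the atoms, and Section 3 the model and the procedure. The frames are presented in Section 4 and their statistical performance in Section 5. Section 6 proves Theorems 1 and 2 from three propositions, which are established in Sections 7 and 8. Section 9 contains the probability bounds.

## 2. Besov spaces, atoms and properties

### 2.1. Notation and Besov spaces

A *design* is a sequence $x_1,\dots,x_n$ in $\mathbb R^d$, with repetitions allowed. We denote by $E$ the set of its distinct points, and by $\delta\in(0,1]$ a lower bound for their mutual distances in the sup norm. We put
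$$L=\log(3n/\delta),\qquad \langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad \|f\|_n^2=\langle f,f\rangle_n .$$

Fix an integer $m\ge1$, and let $\mathcal P$ be the space of polynomials of degree less than $m$. For $0<s<m$ and $1\le p,q\le\infty$, the Besov space $B^s_{p,q}$ on $\mathbb R^d$ is normed by
$$\|f\|_{B^s_{p,q}}=\|f\|_{\mathbb L_p}+\Big\|\Big(2^{js}\sup_{|h|\le2^{-j}}\|\Delta_h^mf\|_{\mathbb L_p}\Big)_{j\ge0}\Big\|_{\ell_q},$$
where $\Delta^m_h$ is the difference operator of order $m$. We always assume $s>d/p$. The space is then embedded in the Hölder spaces of order less than $s-d/p$. Constants $C$ may depend on $d,m,s,p,q$, but never on $n$ or on the design.

For $j\ge0$, let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$. We write $aQ$ for the closed cube with the same centre as $Q$ and $a$ times its side. For $Q\in\mathcal D_j$, put
$$\|g\|_Q=\sum_{|\alpha|\le m}\frac{2^{-j|\alpha|}}{\alpha!}\sup_{3Q}|\partial^\alpha g|,\qquad [g]_Q=\Big(\frac1{|3Q|}\int_{3Q}g^2\Big)^{1/2}.$$
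Leibniz's rule gives $\|gg'\|_Q\le\|g\|_Q\|g'\|_Q$. On $\mathcal P$ the two norms are equivalent, uniformly in $Q$.

Let $o_Q(f)=\inf_{P\in\mathcal P}\sup_{3Q}|f-P|$ if $j\ge1$, and $o_Q(f)=\sup_{3Q}|f|$ if $j=0$. For numbers indexed by cubes, put
$$\|(c_Q)\|_{s,p,q}=\Big\|\Big(2^{j(s-d/p)}\|(c_Q)_{Q\in\mathcal D_j}\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}.$$
We use two classical inequalities, valid for $d/p<s<m$ (see DeVore and Popov 1988; Triebel 1992):
$$\|(o_Q(f))\|_{s,p,q}\le C\|f\|_{B^s_{p,q}},\tag{1}$$
and, for a finite family of $C^m$ functions $g_Q$ supported in $3Q$,
$$\Big\|\sum_Qg_Q\Big\|_{B^s_{p,q}}\le C\,\big\|(\|g_Q\|_Q)\big\|_{s,p,q}.\tag{2}$$

### 2.2. Properties of atoms

Let $(\psi_\lambda)$ be a finite family of $C^\infty$ functions on $\mathbb R^d$. We write $\beta_\lambda(f)=\langle f,\psi_\lambda\rangle_n$.

**Property 1** (*Tightness*). *For every $f$, $\ \sum_\lambda\beta_\lambda(f)^2=\|f\|_n^2$.*

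By polarization and duality, this implies
$$\sum_\lambda\beta_\lambda(f)\psi_\lambda=f\ \text{ on }E,\qquad \Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_n^2\le\sum_\lambda c_\lambda^2.\tag{3}$$

**Property 2** (*Localization with constant $M$*). *Each $\psi_\lambda$ is supported in $3Q_\lambda$, for a dyadic cube $Q_\lambda$ of level $|\lambda|\le CL$. If $|\lambda|\ge1$, then $\beta_\lambda(P)=0$ for all $P\in\mathcal P$. For every cube $Q$,*
$$\sum_{\lambda:\,Q_\lambda=Q}\|\psi_\lambda\|_n^2\le M.\tag{4}$$
*The number of atoms and their $C^m$ norms are at most $e^{CL}$.*

For an orthonormal basis, the sum in (4) counts the atoms attached to $Q$. For a redundant frame, it counts the degrees of freedom spent on $Q$.

## 3. Model and estimation procedure

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where the $\varepsilon_i$ are independent standard Gaussian variables and the $X_i$ are arbitrary points of $\mathbb R^d$. If the $X_i$ are random and independent of the noise, all expectations and risks are conditional on them. Their distribution is not used.

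Given constants $b,\kappa>0$, the procedure is as follows.

1. Round each $X_i$ to a nearest point $x_i$ of the lattice $n^{-b}\mathbb Z^d$, so that we may take $\delta=n^{-b}$.
2. Take a frame $(\psi_\lambda)$ for the design $(x_i)$ from Section 4.
3. Compute the coefficients and the thresholds
$$\hat\beta_\lambda=\frac1n\sum_{i=1}^nY_i\psi_\lambda(x_i),\qquad t_\lambda=\frac{1+\kappa\sqrt{\log n}}{\sqrt n}\,\|\psi_\lambda\|_n .$$
4. Return
$$\hat f=\sum_\lambda\operatorname{sign}(\hat\beta_\lambda)\,(|\hat\beta_\lambda|-t_\lambda)_+\,\psi_\lambda.\tag{5}$$

## 4. Tight frames adapted to the design

### 4.1. The general case

**Theorem 1.** *Let $d\ge1$, $1\le p\le\infty$ and $d/p<s<m$. For every design there exist a family $(\psi_\lambda)$ satisfying Properties 1 and 2 with $M=CL^2$, and weights $a_\lambda>0$, such that*
$$\big\|(a_\lambda\beta_\lambda(f))\big\|_{\ell_p}\le\|f\|_{B^s_{p,\infty}},\qquad \Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{B^s_{p,1}}\le CL^4\big\|(a_\lambda c_\lambda)\big\|_{\ell_p},\tag{6}$$
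*for all $f\in B^s_{p,\infty}$ and all sequences $(c_\lambda)$.*

The first inequality involves the largest space of the scale, and the second the smallest. So the same frame serves every space between them.

**Corollary 1.** *Let $s>d/p$, and let $B$ be a normed space with continuous embeddings $B^s_{p,1}\subset B\subset B^s_{p,\infty}$. Examples are $B^s_{p,q}$ and, for integer $s$, $W^{s,p}$. For $y:E\to\mathbb R$, put $\|y\|_{B(E)}=\inf\{\|f\|_B: f=y\text{ on }E\}$. Then*
$$C^{-1}\|(a_\lambda\beta_\lambda(y))\|_{\ell_p}\le\|y\|_{B(E)}\le CL^4\|(a_\lambda\beta_\lambda(y))\|_{\ell_p}.$$
*The linear map $y\mapsto\sum_\lambda\beta_\lambda(y)\psi_\lambda$ interpolates $y$, and has norm at most $CL^4$ from $B(E)$ to $B$. Here $C$ also depends on the embedding constants.*

This follows at once from (3) and (6).

### 4.2. The line

**Theorem 2.** *Let $d=1$ and $m\ge1$. For every design there exist a family $(\psi_\lambda)$ and numbers $b_\lambda,\rho_\lambda>0$, depending only on $m$ and the design, with the following properties. Properties 1 and 2 hold with $M=C$, and with constants depending only on $m$. Moreover, let $1\le q\le\infty$ and*
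$$m-1+1/p<s<m,\tag{7}$$
*and put*
$$|||c|||=\Big\|\Big(2^{j(s-1/p)}\big\|(\rho_\lambda^{1/p}b_\lambda c_\lambda)_{|\lambda|=j}\big\|_{\ell_p}\Big)_{j\ge0}\Big\|_{\ell_q}.$$
*Then*
$$|||\beta(f)|||\le C\|f\|_{B^s_{p,q}},\qquad\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{B^s_{p,q}}\le C\,|||c|||.\tag{8}$$

One might hope for a single frame serving every smoothness, as on a grid. A design with two points already rules this out.

**Proposition 1.** *Let $E=\{0,\delta\}\subset\mathbb R$. If an interpolation operator has norm at most $A$ from $B(E)$ to $B$, both for $B=B^{1/2}_{\infty,\infty}$ and for $B=B^{3/2}_{\infty,\infty}$, then $A\ge C^{-1}\delta^{-1/4}$.*

*Proof.* The data $y(0)=0$, $y(\delta)=\delta$ have trace norm at most $C\delta^{1/2}$ in the first space and at most $C$ in the second. Their interpolant $g$ has derivative $1$ somewhere. Hence
$$1\le\|g'\|_\infty\le C\|g\|_{B^{1/2}_{\infty,\infty}}^{1/2}\|g\|_{B^{3/2}_{\infty,\infty}}^{1/2}\le CA\delta^{1/4}.\qquad\square$$

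## 5. Performance of the estimation procedure

### 5.1. Minimax properties

Let $\mathcal B=\{f:\|f\|_{B^s_{p,q}}\le R\}$. Let $\nu$ be a finite Borel measure on $\mathbb R^d$, let $1\le r\le\infty$, and let $\alpha$ be a multi-index with $|\alpha|<s-d/p$. The minimax risk for the given design $(X_i)$ is
$$\mathcal R=\inf_{\hat g}\sup_{f\in\mathcal B}\mathbb E_f\|\hat g-\partial^\alpha f\|_{\mathbb L_r(\nu)}.$$

**Theorem 3.** (i) *Let $d/p<s<m$, and use the frame of Theorem 1. There are $b,\kappa,n_0$, depending only on $d,m,s,p$, such that for $n\ge n_0$, every design $(X_i)$, every $R\in[1/n,n]$ and all $q,\nu,r,\alpha$ as above,*
$$\sup_{f\in\mathcal B}\mathbb E_f\|\partial^\alpha\hat f-\partial^\alpha f\|_{\mathbb L_r(\nu)}\le C(\log n)^5\,\mathcal R.$$
*For each $f\in\mathcal B$, with probability at least $1-1/n$,*
$$\|\hat f\|_{B^s_{p,q}}\le C(\log n)^4\|f\|_{B^s_{p,q}}.$$

(ii) *Let $d=1$ and $m\ge2$. Use the frame of Theorem 2, with $b=3$ and $\kappa=\kappa(m)$ large enough. This single estimator satisfies both bounds for all $(s,p)$ in the range (7) and $n\ge n_0(m,s,p)$, with the factors $C(\log n)^{3/2}$ and $C$ respectively.*

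The estimator does not depend on $R,q,\nu,r$ or $\alpha$. The choices of $\nu$ include Lebesgue measure on a cube, the empirical measure of the design and a point mass. They also include a test distribution unrelated to the design, in which case the theorem covers extrapolation.

### 5.2. Comparison with warped wavelets

Compared with the warped basis, these frames need no condition on the design and work in every dimension. They measure the smoothness of $f$ itself. They do not require the design distribution to be known or estimated, so the sample is not split.

There are also drawbacks. We obtain frames, with polynomially many elements, and not bases. The frame of Theorem 1 comes from a fixed point theorem, and we give no fast algorithm for it. It depends on $(s,p)$; by Proposition 1, some dependence on $s$ cannot be avoided. Finally, we do not claim that the powers of the logarithm are optimal.

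## 6. Proofs

### 6.1. The tree associated with the design

Let $J$ be the least integer with $3\cdot2^{-J}<\delta$, so that $2\le J\le CL$. Fix a non-negative $C^\infty$ function $\chi$, supported in $[-\frac12,\frac32]^d$, whose integer translates sum to $1$. For $Q=2^{-j}(k+[0,1)^d)$, put $\chi_Q(x)=\chi(2^jx-k)$. This function is supported in $2Q$.

A *node* of depth $j\le J$ is a sequence $\tau=(Q_0,\dots,Q_j)$, with $Q_i\in\mathcal D_i$, such that
$$\chi_\tau=\chi_{Q_0}\cdots\chi_{Q_j}$$
is positive at some point of $E$. We put $Q_\tau=Q_j$, and write $\tau\preceq\tau'$ if $\tau$ is an initial segment of $\tau'$. Nodes of depth $0$ are *roots*; there may be several. Nodes of depth $J$ are *leaves*, and are denoted by $\omega$.

A node which is not a leaf has between $1$ and $C$ children. The number $N$ of nodes is at most $n(J+1)3^{d(J+1)}\le e^{CL}$. By the choice of $J$, a leaf $\omega$ determines a unique point $x_\omega\in E$ with $\chi_\omega(x_\omega)>0$. This point lies in $2Q_\tau$ for every $\tau\preceq\omega$.

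**Proposition 2.** *There are numbers $\gamma_\omega\ge e^{-CL}$ and $\rho_\tau\ge1/N$, and $C^\infty$ functions $\pi_\tau$, such that:*

(a) *for $x\in E$,*
$$\sum_{\omega:\,x_\omega=x}\gamma_\omega=1,\qquad\pi_\tau(x)=\sum_{\omega\succeq\tau:\,x_\omega=x}\gamma_\omega;$$

(b) *$\pi_{\tau'}$ is supported in $3Q_\tau$ whenever $\tau\preceq\tau'$;*

(c) *$\|\pi_\tau\|_{Q_\tau}\le\rho_\tau$, and $\sum_{\tau:\,Q_\tau=Q}\rho_\tau\le C$ for every $Q$.*

*These objects and constants do not depend on $s,p,q$.*

Give the leaf $\omega$ the mass $\gamma_\omega\,\#\{i:x_i=x_\omega\}/n$. This defines a probability measure on the leaves, all of whose masses are at least $e^{-CL}$. Let $\mathcal H$ be its $\mathbb L_2$ space. For a function $f$ on $E$, put $\tilde f(\omega)=f(x_\omega)$. By (a), $\|\tilde f\|_{\mathcal H}=\|f\|_n$.

Let $1_\tau$ be the indicator of the leaves $\omega\succeq\tau$, and put
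$$\mathcal H_\tau=1_\tau\mathcal H,\qquad\mathcal P_\tau=\{1_\tau\tilde P:P\in\mathcal P\}.$$
Let $\mathcal X$ be the space of families $h=(h_\tau)$ of polynomials of $\mathcal P$, indexed by the nodes. Let $\mathcal X_\tau$ consist of the families supported by the nodes $\tau'\succeq\tau$. Define
$$(Th)(\omega)=\sum_{\tau\preceq\omega}h_\tau(x_\omega),\qquad Sh=\sum_\tau\pi_\tau h_\tau .$$
Thus $Th$ is a function on the leaves, and $Sh$ is a smooth function on $\mathbb R^d$.

**Lemma 1.** *Let $h\in\mathcal X_\tau$ be such that $e=Th$ has norm $1$, and let $\psi=Sh$. Then $\psi$ is supported in $3Q_\tau$, and*
$$\langle f,\psi\rangle_n=\langle\tilde f,e\rangle_{\mathcal H}\ \text{ for all }f,\qquad\|\psi\|_n^2\le\rho_\tau.$$

*Proof.* The support is given by (b). By (a), $\psi(x)=\sum_{x_\omega=x}\gamma_\omega e(\omega)$ for $x\in E$, which gives the identity. Since $e\in\mathcal H_\tau$,
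$$\|\psi\|_n^2=\langle\tilde\psi,e\rangle_{\mathcal H}\le\|1_\tau\tilde\psi\|_{\mathcal H}=\langle\pi_\tau\psi,\psi\rangle_n^{1/2}\le\rho_\tau^{1/2}\|\psi\|_n.\qquad\square$$

Now fix $s$ and $p$. At a node $\tau$ of depth $j$, equip $\mathcal P$ with the Euclidean norm
$$|P|_\tau=\rho_\tau^{1/p}\,2^{j(s-d/p)}\,[P]_{Q_\tau}.$$
We write $|h_\tau|$ for $|h_\tau|_\tau$, and $\|h\|_p$ for the $\ell_p$ norm of $(|h_\tau|)$. The adjoint $T^*$ is taken with respect to the Hilbert norm $(\sum_\tau|h_\tau|^2)^{1/2}$.

**Proposition 3.** (a) *For $h\in\mathcal X$, $\ \|Sh\|_{B^s_{p,1}}\le CL^{1-1/p}\|h\|_p$.*

(b) *For $f\in B^s_{p,\infty}$, there is $h\in\mathcal X$ with $Th=\tilde f$ and $\|h\|_p\le CL^{1/p}\|f\|_{B^s_{p,\infty}}$.*

**Proposition 4.** *Let $(w_\tau)$ be weights in $[1/(2N),2N]$. There exist an orthonormal basis $(e_i)$ of $\mathcal H$, nodes $\tau_i$, families $h_i\in\mathcal X_{\tau_i}$ and numbers $\sigma_i\ge e^{-CL}$ such that:*

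(a) *each node occurs at most $CL^2$ times among the $\tau_i$;*

(b) *$Th_i=e_i$, the family $g_i=T^*e_i$ belongs to $\mathcal X_{\tau_i}$, and $e_i\perp\mathcal P_{\tau_i}$ unless $\tau_i$ is a root;*

(c) *$\sum_\tau w_\tau^2|h_{i\tau}|^2\le4\sigma_i^{-2}$ and $\sum_\tau w_\tau^{-2}|g_{i\tau}|^2\le\sigma_i^2$.*

Propositions 2 and 3 are proved in Section 7, and Proposition 4 in Section 8.

### 6.2. Proof of Theorem 1

*Step 1: choice of the weights.* Consider the compact convex set
$$\mathcal V=\{v\in\mathbb R^N:\ v_\tau\ge1\text{ for all }\tau,\ \|v\|_2\le2\sqrt N\}.$$
For each $v\in\mathcal V$, apply Proposition 4 with $w_\tau=v_\tau^{1-2/p}$, and form the non-negative matrix
$$U_{\tau i}=\sigma_iw_\tau|h_{i\tau}|+\sigma_i^{-1}w_\tau^{-1}|g_{i\tau}|.$$
Its columns have Euclidean norm at most $3$. The entry $U_{\tau i}$ vanishes unless $\tau_i\preceq\tau$, so each row has at most $CL^2(J+1)$ non-zero entries. The Cauchy–Schwarz inequality in each row gives
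$$\|UU^\top\|_{2\to2}=\|U\|_{2\to2}^2\le K,\qquad K=CL^3.$$

These matrices need not depend continuously on $v$, so we average them. Cover $\mathcal V$ by finitely many open sets
$$O_k=\{v:\ v^k_\tau/2<v_\tau<2v^k_\tau\text{ for all }\tau\},\qquad v^k\in\mathcal V.$$
Let $(\theta_k(\cdot))$ be a continuous partition of unity subordinate to this cover, and let $U^k$ be the matrix associated with $v^k$. The map
$$v\mapsto\mathbf 1+\frac1{2K}\sum_k\theta_k(v)\,U^k(U^k)^\top v$$
is continuous and sends $\mathcal V$ into itself. By Brouwer's theorem it has a fixed point, which from now on is denoted by $v$. With $\theta_k=\theta_k(v)$, we have coordinatewise
$$\sum_k\theta_kU^k(U^k)^\top v\le2Kv.\tag{9}$$

Discard the indices with $\theta_k=0$. By Carathéodory's theorem, the left-hand side of (9) is a convex combination of at most $N+1$ of the remaining vectors $U^k(U^k)^\top v$. We keep only those, and still call the positive coefficients $\theta_k$.

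Put $w_\tau=v_\tau^{1-2/p}$. For every retained $k$ we have $v\in O_k$. As $|1-2/p|\le1$, the weights used for $v^k$ are within a factor $2$ of $w$.

*Step 2: the atoms.* Let $\lambda=(k,i)$ range over the elements of the retained bases. We write $e_\lambda,h_\lambda,g_\lambda,\sigma_\lambda,\tau_\lambda,U_{\tau\lambda}$ for the corresponding objects, and $\theta_\lambda=\theta_k$. Define
$$\psi_\lambda=\theta_\lambda^{1/2}\,Sh_\lambda,\qquad Q_\lambda=Q_{\tau_\lambda}.$$
By Lemma 1, $\beta_\lambda(f)=\theta_\lambda^{1/2}\langle\tilde f,e_\lambda\rangle_{\mathcal H}$. Property 1 follows, because each basis is orthonormal and $\sum_k\theta_k=1$.

The supports and the vanishing moments follow from Lemma 1 and Proposition 4(b). Also,
$$\sum_{Q_\lambda=Q}\|\psi_\lambda\|_n^2\le\sum_k\theta_k\,CL^2\sum_{Q_\tau=Q}\rho_\tau\le CL^2.$$
There are at most $N(N+1)$ atoms. Proposition 4(c), with the lower bounds on $\sigma_\lambda$, $w_\tau$ and $\rho_\tau$, gives $[h_{\lambda\tau}]_{Q_\tau}\le e^{CL}$. Hence $\|\psi_\lambda\|_{C^m}\le e^{CL}$. This proves Property 2.

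*Step 3: two positive operators.* Put $u_\lambda=\sum_\tau U_{\tau\lambda}v_\tau>0$. Then (9) reads
$$\sum_\lambda\theta_\lambda U_{\tau\lambda}u_\lambda\le2Kv_\tau.\tag{10}$$
Give the node $\tau$ the mass $v_\tau^2$, and the index $\lambda$ the mass $\theta_\lambda u_\lambda^2$. Denote the corresponding spaces by $\mathbb L_p(v^2)$ and $\mathbb L_p(\theta u^2)$. Consider
$$(\mathsf Ay)_\lambda=\frac1{u_\lambda}\sum_\tau U_{\tau\lambda}v_\tau y_\tau,\qquad(\mathsf Bz)_\tau=\frac1{v_\tau}\sum_\lambda\theta_\lambda U_{\tau\lambda}u_\lambda z_\lambda.$$
These operators are adjoint to each other for these masses. On $\mathbb L_\infty$, the norm of $\mathsf A$ is $1$, and that of $\mathsf B$ is at most $2K$ by (10). Duality and interpolation give
$$\|\mathsf A\|_{p\to p}\le(2K)^{1/p},\qquad\|\mathsf B\|_{p\to p}\le(2K)^{1-1/p}.$$

To a family $h\in\mathcal X$ and a sequence $(c_\lambda)$, associate
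$$y_\tau=v_\tau^{-2/p}|h_\tau|,\qquad z_\lambda=\frac{|c_\lambda|}{\theta_\lambda^{1/2}\sigma_\lambda u_\lambda}.$$
Then $v_\tau y_\tau=w_\tau|h_\tau|$, and
$$\|y\|_{\mathbb L_p(v^2)}=\|h\|_p,\qquad\|z\|_{\mathbb L_p(\theta u^2)}=\|(a'_\lambda c_\lambda)\|_{\ell_p},\quad\text{where }\ a'_\lambda=\frac{(\theta_\lambda u_\lambda^2)^{1/p-1/2}}{\sigma_\lambda}.$$
By the last remark of Step 1,
$$|g_{\lambda\tau}|\le2\sigma_\lambda w_\tau U_{\tau\lambda},\qquad w_\tau|h_{\lambda\tau}|\le2\sigma_\lambda^{-1}U_{\tau\lambda}.\tag{11}$$

*Step 4: the two inequalities.* Given $f$, take $h$ from Proposition 3(b), and let $c_\lambda=\beta_\lambda(f)$. Then $c_\lambda=\theta_\lambda^{1/2}\langle Th,e_\lambda\rangle_{\mathcal H}$, so
$$|c_\lambda|\le\theta_\lambda^{1/2}\sum_\tau|h_\tau|\,|g_{\lambda\tau}|.$$
By (11), $z\le2\mathsf Ay$. Therefore
$$\|(a'_\lambda\beta_\lambda(f))\|_{\ell_p}\le C_1(KL)^{1/p}\|f\|_{B^s_{p,\infty}}.$$

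Conversely, given $(c_\lambda)$, let $h=\sum_\lambda c_\lambda\theta_\lambda^{1/2}h_\lambda$, so that $Sh=\sum_\lambda c_\lambda\psi_\lambda$. By (11), $y\le2\mathsf Bz$. Proposition 3(a) gives
$$\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{B^s_{p,1}}\le C(KL)^{1-1/p}\|(a'_\lambda c_\lambda)\|_{\ell_p}.$$
Since $KL=CL^4$, we obtain (6) with $a_\lambda=C_1(KL)^{1/p}a'_\lambda$. $\square$

### 6.3. Proof of Theorem 2

On the line no averaging over weights is needed, because polynomial least squares is stable for every design. Put $k=m-1$.

**Lemma 2.** *Let $Q\in\mathcal D_j$ and $g\in C^k(3Q)$. For any finitely supported positive measure on $3Q$, there is a least squares fit $P\in\mathcal P$ of $g$ with*
$$[P]_Q\le C\max_{l\le k}2^{-jl}\sup_{3Q}|g^{(l)}|.$$

*Proof.* A divided difference of order $l$ is at most $\sup|g^{(l)}|/l!$ in absolute value. By Newton's formula, the bound therefore holds for the interpolation polynomial of least degree at any set of at most $m$ points. This settles the case where the support has at most $m$ points.

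Otherwise we use an identity going back to Jacobi, obtained by applying Cramer's rule and the Cauchy–Binet formula to the normal equations. It expresses $P$ as a convex combination of the interpolants at $m$-tuples of distinct support points. The weight of a tuple is proportional to the product of its masses times its squared Vandermonde determinant. $\square$

Let $\tau$ be a node which is not a leaf, and let $\tau'$ range over its children. Put
$$W_\tau=\bigoplus_{\tau'}\mathcal P_{\tau'}\ \text{ if $\tau$ is a root},\qquad W_\tau=\Big(\bigoplus_{\tau'}\mathcal P_{\tau'}\Big)\ominus\mathcal P_\tau\ \text{ otherwise}.$$
Since $\mathcal P_\omega=\mathcal H_\omega$ at the leaves, these spaces form an orthogonal decomposition of $\mathcal H$. Their dimensions are at most $C$.

On $W_\tau$, define a second Euclidean norm by
$$b(F)^2=\min\Big\{\sum_{\tau'}[P_{\tau'}]^2_{Q_\tau}:\ F=\sum_{\tau'}1_{\tau'}\tilde P_{\tau'},\ P_{\tau'}\in\mathcal P\Big\}.$$
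Choose an orthonormal basis $(e_\lambda)$ of $W_\tau$ which is also orthogonal for this norm. Let $h_\lambda\in\mathcal X_\tau$ be a minimizing family for $e_\lambda$, carried by the children of $\tau$. Set
$$\psi_\lambda=Sh_\lambda,\qquad Q_\lambda=Q_\tau,\qquad b_\lambda=b(e_\lambda),\qquad\rho_\lambda=\sum_{\tau'}\rho_{\tau'}.$$
Proposition 2(b) and (c) give
$$\sum_{Q_\lambda=Q}\rho_\lambda\le C,\qquad\|\psi_\lambda\|_{Q_\lambda}\le C\rho_\lambda b_\lambda.\tag{12}$$

We have $\sup|e_\lambda|\le e^{CL}$. Interpolating under each child at no more than $m$ points, which are $\delta$-separated, shows that $b_\lambda\le e^{CL}$. Together with Lemma 1, this proves Properties 1 and 2 with $M=C$.

By (12) and Hölder's inequality,
$$\Big\|\sum_{Q_\lambda=Q}c_\lambda\psi_\lambda\Big\|_Q\le C\big\|(\rho_\lambda^{1/p}b_\lambda c_\lambda)_{Q_\lambda=Q}\big\|_{\ell_p}.$$
So the second inequality in (8) follows from (2).

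For the first, let $F$ be the orthogonal projection of $\tilde f$ on $W_\tau$, and let $Q=Q_\tau\in\mathcal D_j$. The double orthogonality gives $b_\lambda|\beta_\lambda(f)|\le b(F)$ whenever $e_\lambda\in W_\tau$.

Suppose that $j\ge1$. Under each child $\tau'$, the function $F$ is the least squares fit of $f$ under $\tau'$ minus its least squares fit under $\tau$. It is unchanged if we subtract from $f$ its Taylor polynomial of degree $k$ at the centre of $Q$. Lemma 2, applied to the remainder, yields
$$b(F)\le CD_Q,\qquad D_Q=2^{-jk}\sup_{x,y\in3Q}|f^{(k)}(x)-f^{(k)}(y)|.$$
For $j=0$, the same bound holds with $D_Q=\max_{l\le k}\sup_{3Q}|f^{(l)}|$. By (12),
$$|||\beta(f)|||\le C\|(D_Q)\|_{s,p,q}.$$
Finally, $1/p<s-k<1$. Applying (1), with $m=1$ and smoothness $s-k$, to $f,f',\dots,f^{(k)}$, we get $\|(D_Q)\|_{s,p,q}\le C\|f\|_{B^s_{p,q}}$. $\square$

## 7. Unfolding the design

### 7.1. Proof of Proposition 2

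The $\chi_Q$ of each level sum to $1$. Hence, for $x\in E$,
$$\sum_{x_\omega=x}\chi_\omega(x)=1,\qquad\chi_\tau(x)=\sum_{\omega\succeq\tau:\,x_\omega=x}\chi_\omega(x).\tag{13}$$

Let $Q\in\mathcal D_j$ have centre $z$, and let $i\le j$. At most $C$ functions $\chi_{Q'}$, $Q'\in\mathcal D_i$, are non-zero on $3Q$. Each of them satisfies $\|\chi_{Q'}\|_Q\le\chi_{Q'}(z)+C2^{i-j}$. By submultiplicativity,
$$\sum_{Q_\tau=Q}\|\chi_\tau\|_Q\le\prod_{i=0}^j\ \sum_{Q'\in\mathcal D_i}\|\chi_{Q'}\|_Q\le\prod_{i=0}^j(1+C2^{i-j})\le C.\tag{14}$$

A small correction is needed to keep the masses away from zero. Let $\eta=N^{-2}2^{-Jm}$, and let $N_x$ be the number of leaves with $x_\omega=x$. Fix a smooth function $\phi$, supported in $[-\frac12,\frac12]^d$, with $\phi(0)=1$. Put
$$\gamma_\omega=(1-\eta)\chi_\omega(x_\omega)+\frac{\eta}{N_{x_\omega}},$$
$$\pi_\tau(x)=\chi_\tau(x)+\sum_{\omega\succeq\tau}\big(\gamma_\omega-\chi_\omega(x_\omega)\big)\,\phi\big(2^J(x-x_\omega)\big).$$
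Then $\gamma_\omega\ge\eta/N\ge e^{-CL}$.

Each added bump vanishes at the other design points, so (13) gives (a). Assertion (b) holds because $x_\omega\in2Q_\tau$ for $\tau\preceq\omega$, and the bumps have radius $2^{-J-1}$. Lastly, $|\gamma_\omega-\chi_\omega(x_\omega)|\le\eta$, so
$$\|\pi_\tau-\chi_\tau\|_{Q_\tau}\le CN\eta2^{Jm}=C/N.$$
By (14), assertion (c) holds with $\rho_\tau=\|\pi_\tau\|_{Q_\tau}+1/N$. $\square$

### 7.2. Proof of Proposition 3

(a) Put $g_Q=\sum_{Q_\tau=Q}\pi_\tau h_\tau$. By Proposition 2(c) and Hölder's inequality,
$$\|g_Q\|_Q\le C\sum_{Q_\tau=Q}\rho_\tau[h_\tau]_Q\le C\big\|(\rho_\tau^{1/p}[h_\tau]_Q)_{Q_\tau=Q}\big\|_{\ell_p}.$$
Now apply (2) with $q=1$, and Hölder's inequality over the $J+1$ levels.

(b) For each cube $Q$ of level at most $J$, choose $P_Q\in\mathcal P$ with $\sup_{3Q}|f-P_Q|\le2o_Q(f)$. At level $0$, take $P_Q=0$. At level $J$, the cube $3Q$ contains at most one design point, and we require $P_Q=f$ there. This is achieved by adding a constant to a best approximation.

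For $\tau=(Q_0,\dots,Q_j)$, put $h_\tau=P_{Q_j}-P_{Q_{j-1}}$ if $j\ge1$, and $h_\tau=0$ if $j=0$. The sum defining $Th$ telescopes, and $Th=\tilde f$.

The cubes $2Q_j$ and $2Q_{j-1}$ meet, so $3Q_j\cap3Q_{j-1}$ contains a cube of side $2^{-j}$. By equivalence of norms on $\mathcal P$,
$$[h_\tau]_{Q_j}\le C\big(o_{Q_j}(f)+o_{Q_{j-1}}(f)\big).$$
Either of $Q_j$ and $Q_{j-1}$ determines the other up to $C$ choices. By Proposition 2(c) and (1), the $\ell_p$ norm of the $|h_\tau|$ at a given depth is at most $C\|f\|_{B^s_{p,\infty}}$. There are $J\le CL$ depths to take into account. $\square$

## 8. Localized orthonormal bases on the tree: proof of Proposition 4

An eigenbasis would satisfy (c), but would not be localized. We therefore round the eigenvalues slightly at each node. This leaves few distinct eigenvalues, so most eigenvectors can be taken orthogonal to the polynomials. Such eigenvectors are not affected by coarser levels.

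*Step 1: the operators.* Equip $\mathcal X_\tau$ with the norm $\|h\|_w^2=\sum_{\tau'}w_{\tau'}^2|h_{\tau'}|^2$. Let $T_\tau:\mathcal X_\tau\to\mathcal H_\tau$ be the restriction of $T$, let $T_\tau^\dagger$ be its adjoint for this norm, and put $\Sigma_\tau=T_\tau T_\tau^\dagger$. If $\tau$ is not a leaf, separating the coordinate $h_\tau$ from the others gives
$$\Sigma_\tau=\bigoplus_{\tau'\text{ child of }\tau}\Sigma_{\tau'}+R_\tau,$$
where $R_\tau$ is positive semidefinite, with range in $\mathcal P_\tau$.

All eigenvalues of $\Sigma_\tau$ lie in $[e^{-CL},e^{CL}]$. The upper bound follows from $\sup|Th|\le e^{CL}\|h\|_w$. For the lower bound, any $F\in\mathcal H_\tau$ equals $Th$, where $h_\omega$ is the constant $F(\omega)$ at each leaf and $h$ vanishes elsewhere. Since the masses of the leaves are at least $e^{-CL}$, this family satisfies $\|h\|_w\le e^{CL}\|F\|_{\mathcal H}$.

*Step 2: rounding.* Let $\zeta=1+1/(J+1)$. For a positive definite operator $\Sigma$, let $\lceil\Sigma\rceil$ be obtained by rounding each eigenvalue up to an integer power of $\zeta$. Define recursively
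$$\Sigma'_\omega=\lceil\Sigma_\omega\rceil,\qquad\Sigma'_\tau=\Big\lceil\bigoplus_{\tau'\text{ child of }\tau}\Sigma'_{\tau'}+R_\tau\Big\rceil.$$
By induction, $\Sigma_\tau\le\Sigma'_\tau\le\zeta^{J+1-j}\Sigma_\tau$ at depth $j$, in the sense of quadratic forms. Thus
$$\Sigma_\tau\le\Sigma'_\tau\le3\Sigma_\tau.\tag{15}$$
In particular, $\Sigma'_\tau$ has at most $CL/\log\zeta\le CL^2$ distinct eigenvalues.

*Step 3: the decomposition.* Let $A_\tau$ be the sum of the orthogonal projections of $\mathcal P_\tau$ on the eigenspaces of $\Sigma'_\tau$. Then $\dim A_\tau\le CL^2$. Its complement $Z_\tau=\mathcal H_\tau\ominus A_\tau$ is the largest $\Sigma'_\tau$-invariant subspace orthogonal to $\mathcal P_\tau$. At a leaf, $Z_\omega=\{0\}$.

Let $\tau'$ be a child of $\tau$. The space $Z_{\tau'}$ is orthogonal to $\mathcal P_\tau$, so $R_\tau$ vanishes on it. It is spanned by eigenvectors of $\Sigma'_{\tau'}$, whose eigenvalues are already powers of $\zeta$. Hence $\Sigma'_\tau=\Sigma'_{\tau'}$ on $Z_{\tau'}$, and therefore $Z_{\tau'}\subset Z_\tau$.

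For a node $\tau$ which is not a leaf, with children $\tau'$, put
$$W_\tau=\mathcal H_\tau\ominus\bigoplus_{\tau'}Z_{\tau'}\ \text{ if $\tau$ is a root},\qquad W_\tau=Z_\tau\ominus\bigoplus_{\tau'}Z_{\tau'}\ \text{ otherwise}.$$
These spaces form an orthogonal decomposition of $\mathcal H$. Each $W_\tau$ is invariant under $\Sigma'_\tau$. It is contained in $\bigoplus_{\tau'}A_{\tau'}$, so its dimension is at most $CL^2$.

*Step 4: the basis.* In each $W_\tau$, choose an orthonormal basis of eigenvectors $e_i$ of $\Sigma'_\tau$, with eigenvalues $\sigma_i^2$, and set $\tau_i=\tau$. This gives (a) and the lower bound on $\sigma_i$.

The component of $g_i=T^*e_i$ at a node $\tau''$ represents the functional $P\mapsto\langle e_i,1_{\tau''}\tilde P\rangle_{\mathcal H}$. This functional vanishes if $\tau''$ is not comparable with $\tau$, because the supports are disjoint. It also vanishes if $\tau''$ is a strict ancestor of $\tau$, because then $e_i\perp\mathcal P_\tau$. Thus $g_i\in\mathcal X_\tau$, and by (15),
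$$\sum_{\tau''}w_{\tau''}^{-2}|g_{i\tau''}|^2=\langle\Sigma_\tau e_i,e_i\rangle_{\mathcal H}\le\sigma_i^2.$$

Finally, put $h_i=T_\tau^\dagger\Sigma_\tau^{-1}e_i\in\mathcal X_\tau$. Then $Th_i=e_i$ and, by (15) again,
$$\|h_i\|_w^2=\langle\Sigma_\tau^{-1}e_i,e_i\rangle_{\mathcal H}\le3\sigma_i^{-2}.$$
This proves (b) and (c). $\square$

## 9. The probability bounds: proof of Theorem 3

In case (i), take $b=6/\min(1,s-d/p)$ and use the embedding in the Hölder space of order $3/b$. In case (ii), the functions are Lipschitz and $b=3$. In both cases, since $R\le n$, we have for $n\ge n_0$
$$|g(X_i)-g(x_i)|\le CRn^{-3}\le1/n\qquad\text{for all }g\in\mathcal B\text{ and all }i.\tag{16}$$

From now on, $\|\cdot\|_n$ refers to the rounded design, for which $L\le C\log n$. We write $\|g\|_*=\|\partial^\alpha g\|_{\mathbb L_r(\nu)}$. By (6) or (8),
$$|c_\lambda|\le|\beta_\lambda(f)|\text{ for all }\lambda\quad\Longrightarrow\quad\Big\|\sum_\lambda c_\lambda\psi_\lambda\Big\|_{B^s_{p,q}}\le A\|f\|_{B^s_{p,q}},\tag{17}$$
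where $A\ge1$ equals $C(\log n)^4$ in case (i) and $C$ in case (ii).

### 9.1. A lower bound

The following lemma is a version of Assouad's argument.

**Lemma 3.** *Let $(g_l)$ be a finite family of functions with $\|g_l\|_n\le n^{-1/2}$ for each $l$. Suppose that $f_\eta=\sum_l\eta_lg_l$ belongs to $\mathcal B$ for all signs $\eta_l=\pm1$. Then*
$$\big\|\max_l|\partial^\alpha g_l|\big\|_{\mathbb L_r(\nu)}\le C\mathcal R.$$

*Proof.* Each $g_l$ belongs to $\mathcal B$, by convexity and symmetry. Let $\eta$ and $\eta'$ differ only at $l$. By (16), the corresponding mean vectors of $(Y_i)$ are at Euclidean distance at most $2\sqrt n\,(n^{-1/2}+n^{-1})\le4$. The minimum of the two Gaussian densities therefore has integral at least $c=2\,\mathbb P(\varepsilon_1>2)$.

For any estimator $\hat g$ and any point $x$, it follows that
$$\mathbb E_{f_\eta}|\hat g(x)-\partial^\alpha f_\eta(x)|+\mathbb E_{f_{\eta'}}|\hat g(x)-\partial^\alpha f_{\eta'}(x)|\ge2c\,|\partial^\alpha g_l(x)|.$$
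So, under uniformly random signs, the expected error at $x$ is at least $c\max_l|\partial^\alpha g_l(x)|$. Take the $\mathbb L_r(\nu)$ norm in $x$, and apply Minkowski's integral inequality. $\square$

### 9.2. The risk of thresholding

Let $f\in\mathcal B$, and write $\beta_\lambda=\beta_\lambda(f)$. Atoms with $\|\psi_\lambda\|_n=0$ play no role and are omitted. By (16),
$$\hat\beta_\lambda-\beta_\lambda=n^{-1/2}\|\psi_\lambda\|_n(\xi_\lambda+d_\lambda),$$
where each $\xi_\lambda$ is standard Gaussian and $|d_\lambda|\le1$. We shall not use the joint distribution of the $\xi_\lambda$.

If $|\xi_\lambda|\le\kappa\sqrt{\log n}$, the thresholded coefficient lies between $0$ and $\beta_\lambda$, and within $2t_\lambda$ of $\beta_\lambda$. There are at most $n^C$ atoms. For $\kappa$ large, this therefore happens for all $\lambda$ with probability at least $1-1/n$. The bound on $\|\hat f\|_{B^s_{p,q}}$ then follows from (17).

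In general, we truncate $\xi_\lambda$ at $\pm\kappa\sqrt{\log n}$ and use the fact that soft thresholding is $1$-Lipschitz. This gives
$$\hat f-f=\Big(\sum_\lambda\beta_\lambda\psi_\lambda-f\Big)+\sum_\lambda c_\lambda\psi_\lambda+\sum_\lambda c'_\lambda\psi_\lambda=F_1+F_2+F_3,$$
where, since $\|\psi_\lambda\|_n\le1$ by (3),
$$|c_\lambda|\le\min(|\beta_\lambda|,2t_\lambda),\qquad|c'_\lambda|\le\big(|\xi_\lambda|-\kappa\sqrt{\log n}\big)_+.$$

*The term $F_1$.* It vanishes on the rounded design by (3), and its Besov norm is at most $2AR$ by (17). Lemma 3, applied to the single function $F_1/(2A)$, gives $\|F_1\|_*\le CA\mathcal R$.

*The term $F_2$.* Fix a realization of the noise, and put $g_Q=\sum_{Q_\lambda=Q}c_\lambda\psi_\lambda$. By (17), every signed sum of the $g_Q$ has Besov norm at most $AR$. By (3) and (4),
$$\|g_Q\|_n^2\le4\sum_{Q_\lambda=Q}t_\lambda^2\le\frac{CM\log n}n.$$
So Lemma 3 applies to the functions $g_Q$ divided by $A+C\sqrt{M\log n}$. Each point belongs to the supports of at most $C\log n$ of them. Hence
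$$\|F_2\|_*\le C\log n\,\big(A+\sqrt{M\log n}\big)\,\mathcal R.$$
This is at most $C(\log n)^5\mathcal R$ in case (i), and $C(\log n)^{3/2}\mathcal R$ in case (ii).

*The term $F_3$.* By Property 2, the number of atoms and their Besov norms are at most $Cn^{C_2}$. The exponent $C_2$ does not depend on $\kappa$, and in case (ii) it depends only on $m$. Since $R\ge1/n$, Lemma 3 applied to a multiple of a single atom gives $\|\psi_\lambda\|_*\le Cn^{C_2+1}\mathcal R$. Moreover, $\mathbb E|c'_\lambda|\le n^{-\kappa^2/2}$. Hence
$$\mathbb E\|F_3\|_*\le Cn^{2C_2+1-\kappa^2/2}\,\mathcal R\le C\mathcal R$$
for $\kappa$ large enough. Adding the three bounds completes the proof. $\square$

## References

Alpert, B.K. (1993) A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, **24**, 246–262.

Antoniadis, A., Pensky, M. and Sapatinas, T. (2014) Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM Probab. Stat.*, **18**, 1–41.

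Auscher, P. and Hytönen, T. (2013) Orthonormal bases of regular wavelets in spaces of homogeneous type. *Appl. Comput. Harmon. Anal.*, **34**, 266–296.

Cai, T.T. and Brown, L.D. (1998) Wavelet shrinkage for nonequispaced samples. *Ann. Statist.*, **26**, 1783–1799.

Coulhon, T., Kerkyacharian, G. and Petrushev, P. (2012) Heat kernel generated frames in the setting of Dirichlet spaces. *J. Fourier Anal. Appl.*, **18**, 995–1066.

Cuppen, J.J.M. (1981) A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, **36**, 177–195.

Delouille, V., Simoens, J. and von Sachs, R. (2004) Smooth design-adapted wavelets for nonparametric stochastic regression. *J. Amer. Statist. Assoc.*, **99**, 643–658.

DeVore, R.A. and Popov, V.A. (1988) Interpolation of Besov spaces. *Trans. Amer. Math. Soc.*, **305**, 397–414.

Donoho, D.L. (1995) De-noising by soft-thresholding. *IEEE Trans. Inform. Theory*, **41**, 613–627.

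Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995) Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B*, **57**, 301–369.

Fefferman, C. (2005) Interpolation and extrapolation of smooth functions by linear operators. *Rev. Mat. Iberoam.*, **21**, 313–348.

Fefferman, C. (2009) Extension of $C^{m,\omega}$-smooth functions by linear operators. *Rev. Mat. Iberoam.*, **25**, 1–48.

Fefferman, C., Israel, A. and Luli, G.K. (2014) Sobolev extension by linear operators. *J. Amer. Math. Soc.*, **27**, 69–145.

Gaïffas, S. (2009) Uniform estimation of a signal based on inhomogeneous data. *Statist. Sinica*, **19**, 427–447.

Garnett, J.B. and Jones, P.W. (1982) BMO from dyadic BMO. *Pacific J. Math.*, **99**, 351–371.

Goranci, G., Henzinger, M., Räcke, H., Sachdeva, S. and Sricharan, A.R. (2024) Electrical flows for polylogarithmic competitive oblivious routing. In *15th Innovations in Theoretical Computer Science Conference*.

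Hall, P. and Turlach, B.A. (1997) Interpolation methods for nonlinear wavelet regression with irregularly spaced design. *Ann. Statist.*, **25**, 1912–1925.

Kerkyacharian, G. and Picard, D. (2004) Regression in random design and warped wavelets. *Bernoulli*, **10**, 1053–1105.

Kohler, M. (2003) Nonlinear orthogonal series estimates for random design regression. *J. Statist. Plann. Inference*, **115**, 491–520.

Lewis, D.R. (1978) Finite dimensional subspaces of $L_p$. *Studia Math.*, **63**, 207–212.

Rahm, R., Sawyer, E.T. and Wick, B.D. (2021) Weighted Alpert wavelets. *J. Fourier Anal. Appl.*, **27**. arXiv:1808.01223.

Rubio de Francia, J.L. (1984) Factorization theory and $A_p$ weights. *Amer. J. Math.*, **106**, 533–547.

Schmidt-Hieber, J. and Zamolodtchikov, P. (2024) Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, **30**, 1845–1877.

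*Smooth Alpert frames for doubling measures* (2026). Preprint, arXiv:2612.15308.

Triebel, H. (1992) *Theory of Function Spaces II*. Basel: Birkhäuser.

Zamolodtchikov, P. (2026) A minimax theory of nonparametric regression under covariate shift. Preprint, arXiv:2603.05897.
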